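# EXACT MINIMAX ERRORS AND STOPPING RULES FOR THE ROBBINS-MONRO PROCESS UNDER SECTOR CONDITIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $H$ be a real separable Hilbert space and let $K:H\to H$ be an unknown regression function whose root $\theta$ satisfies $\|\theta\|\le V$. An observation at $x$ has the form $Y=K(x)+\xi$. The error $\xi$ has mean zero, and its law given the past depends only on $x$. The Robbins-Monro process [16], in its averaged form, is

$$X_1=0,\qquad X_{k+1}=X_k-a_k\bar Y_k\qquad(k=1,\dots,p),\tag{1}$$

where $\bar Y_k$ is the mean of a batch of $n_k$ observations at $X_k$. Each batch requires one set-up of the experiment. We call $\mathbf n=(n_1,\dots,n_p)$ the *schedule*.

Dvoretzky [8] found the best $a_k$ for single observations on the line, when the graph of $K$ lies between two lines of slopes $m$ and $M$ and the errors have variance at most $\sigma^2$. Block [6] treated batches. He showed that the error $\sigma^2V^2/(\sigma^2+m^2V^2N)$ can be reached with $N$ observations and only logarithmically many set-ups. He also gave the best $a_k$ in Hilbert space under the conditions

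$$(K(x),x-\theta)\ge c\|x-\theta\|^2,\qquad \|K(x)\|^2\le C\|x-\theta\|^2 .\tag{2}$$

In these results "best" means best among processes of the form (1). Two questions remain. Can a procedure of a different kind do better? And when should one stop? The second is recorded as open in [6].

We answer both questions in infinite dimension, with exact constants and finite samples.

(i) Under a sector condition about the root and a variance bound, the process (1) attains the minimax mean square error among all procedures. This holds for every sector of Section 2 when the batches have a common size, and for arbitrary batches under a family of conditions that includes (2). It remains true when a procedure chooses its stopping time from the data, and in the second case its batch sizes too, and is charged for them. A schedule fixed in advance is then a minimax stopping rule (Theorem 1).

(ii) For single observations in $\mathbb R^d$, $d\ge3$, under a growth condition on $E\|Y\|^2$, the same recursion with slightly altered constants is a lower bound for every sample size. The alteration is negligible when $d$ is large compared with $C/c^2$. This covers strongly convex minimization (Theorem 2).

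(iii) For noisy contractions we find the minimax error with $p$ rounds of parallel observations and $N$ observations in all, exactly except for the rounding of batch sizes. Block's number of set-ups turns out to be necessary (Theorem 3).

(iv) If only a variance bound is known, stopping rules gain little even at favorable regression functions. At an error-free instance the greatest possible saving is asymptotically a factor of exactly $e$ (Theorem 4).

Lower bounds for stochastic procedures that are sharp up to constant factors go back to Nemirovsky and Yudin [13]. See also [1], [20] for parallel observations, [17] for noisy contractions, and [14] for comparisons among step sizes. Exact bounds are known for several problems without noise [7], [11], [15]. The closest is that of Guille-Escuret, Ibrahim, Goujaud and Mitliagkas [11], who proved gradient descent optimal under (2) when the observations are exact. Their idea of giving $K(x)$ the largest permitted component in a new direction is used in Section 2. When a linear function with additive normal errors is least favorable, the problem reduces to estimating a normal mean, for which Wolfowitz [19] showed that a fixed sample is minimax among sequential procedures. Theorem 1 covers the range in which the noise and the nonlinearity both contribute to the error, and we know of no earlier exact result for it. Stopping rules with asymptotic guarantees are given in [18] and [10], and rules with finite-sample guarantees in [3] and [4].

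Throughout, $\sigma>0$, and $H$ is infinite-dimensional except in Section 3. An *instance* is a Borel function $K$ with root $\|\theta\|\le V$, together with its error laws. A *procedure* is any measurable, possibly randomized, rule for choosing the points, for stopping, and for producing an estimate $\hat\theta$. It may use the constants that define the class of instances.

**2. The averaged process under a sector condition.** Let $c>0$, and let $g$ be continuous and concave on $[c,\infty)$, with $g(c)\ge c^2$ and $g(\mu)>\mu^2$ for some $\mu>c$. For $x\ne\theta$ put

$$\mu(x)=\frac{(K(x),x-\theta)}{\|x-\theta\|^2},\qquad \gamma(x)=\frac{\|K(x)\|^2}{\|x-\theta\|^2}.$$

We consider all instances for which

$$K(\theta)=0,\qquad \mu(x)\ge c,\qquad\gamma(x)\le g(\mu(x)),\tag{3}$$

$$E\|\xi\|^2\le\sigma^2+\tau^2\|x-\theta\|^2,\tag{4}$$

where $\tau\ge0$. By Schwarz's inequality, $(\mu(x),\gamma(x))$ lies in the compact convex set

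$$\Omega=\{(\mu,\gamma):\ \mu\ge c,\ \mu^2\le\gamma\le g(\mu)\}.$$

Define

$$I_n(B)=\min_{(\mu,\gamma)\in\Omega}\ \frac{\mu^2}{(\gamma-\mu^2)B+(\sigma^2+\tau^2B)/n},\tag{5}$$

$$B_1=V^2,\qquad\frac1{B_{k+1}}=\frac1{B_k}+I_{n_k}(B_k),\qquad B(\mathbf n)=B_{p+1}.\tag{6}$$

Let $(\mu_k^*,\gamma_k^*)$ attain the minimum in $I_{n_k}(B_k)$, and put

$$a_k=\frac{\mu_k^*B_k}{\gamma_k^*B_k+(\sigma^2+\tau^2B_k)/n_k}.\tag{7}$$

A competing procedure takes its observations in consecutive batches, each at one point. It may return to an earlier point by opening a new batch. Its schedule $\mathbf n$ is in general random.

THEOREM 1. *Assume* (3), (4) *and one of the following:*

(α) *all batches are required to have one given size, for example* $1$;

(β) $g(\mu)/\mu^2\le g(c)/c^2$ *for all* $\mu\ge c$. *In this case the batch sizes are unrestricted and may be decided as the observations arrive.*

*Then:*

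(i) *With the constants* (7), *the process* (1) *satisfies* $E\|X_{p+1}-\theta\|^2\le B(\mathbf n)$ *at every instance.*

(ii) *For every procedure, every* $N_0$ *and every* $\eta>0$ *there is an instance at which, with probability at least* $1-\eta$, *either more than* $N_0$ *observations are taken or* $\|\hat\theta-\theta\|^2\ge(1-\eta)B(\mathbf n)$.

(iii) *Let* $L(\mathbf n)\in[0,\infty]$ *be a cost on the permitted schedules, not identically infinite, such that* $\{\mathbf n:L(\mathbf n)\le t\}$ *is finite for each* $t<\infty$. *Let never stopping cost* $\infty$. *Then*

$$\inf_{\rm procedures}\ \sup_{\rm instances}\ E\big[\|\hat\theta-\theta\|^2+L(\mathbf n)\big]=\min_{\mathbf n}\,[B(\mathbf n)+L(\mathbf n)],$$

*and the process* (1), (7) *with a minimizing schedule is minimax.*

REMARK 1. Taking $L$ finite on a single schedule shows that $B(\mathbf n)$ is the minimax risk for that schedule. Condition (β) holds whenever $g$ is affine with nonnegative coefficients. In particular it holds for (2) with $C>c^2$, where for $\tau=0$ the recursion is Block's:

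$$B_{k+1}=B_k-\frac{c^2B_k^2}{CB_k+\sigma^2/n_k}.$$

The condition that the graph lie between two lines corresponds to $c=m$ and $g(\mu)=(M+m)\mu-mM$. Here (β) fails. With single observations and $\tau=0$, case (α) gives

$$B_{k+1}=\begin{cases}\dfrac{(M-m)^2B_k+4\sigma^2}{(M+m)^2}&\text{if } B_k>\dfrac{2\sigma^2}{m(M-m)},\\[2ex] \dfrac{\sigma^2B_k}{\sigma^2+m^2B_k}&\text{otherwise.}\end{cases}$$

Thus the best bound for the one-dimensional process is the minimax risk in Hilbert space, for every $V$.

REMARK 2. Suppose that observations are taken singly at a cost $\kappa>0$ each. The decrement

$$B_k-B_{k+1}=\min_\Omega\frac{\mu^2B_k^2}{(\gamma+\tau^2)B_k+\sigma^2}$$

decreases with $k$. So the minimax rule reports $X_k$ at the first $k$ for which $B_k-B_{k+1}\le\kappa$. Under (β), with a further cost $\kappa_0$ for each set-up, the minimax risk is $U(V^2)$, where

$$U(B)=\min\Big\{B,\ \min_{n\ge1}\big[\kappa_0+\kappa n+U\big((B^{-1}+I_n(B))^{-1}\big)\big]\Big\}.$$

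PROOF. Write $v=\sigma^2+\tau^2B_k$ and

$$Q(a;\mu,\gamma)=(1-2a\mu+a^2\gamma)B_k+a^2v/n_k .$$

The coefficient $1-2a\mu+a^2\gamma$ is nonnegative on $\Omega$. Hence, if $E\|X_k-\theta\|^2\le B_k$, expanding the square in (1) gives

$$E\|X_{k+1}-\theta\|^2\le\max_\Omega Q(a_k;\mu,\gamma).$$

For fixed $(\mu,\gamma)$, the unique minimizer of $Q$ is $a=\mu B_k/(\gamma B_k+v/n_k)$. The minimum is the reciprocal of

$$\frac1{B_k}+\frac{\mu^2}{(\gamma-\mu^2)B_k+v/n_k}.$$

Since $Q$ is convex in $a$ and affine in $(\mu,\gamma)$, the minimax theorem shows that $a_k$ and $(\mu_k^*,\gamma_k^*)$ form a saddle point with value $B_{k+1}$. This proves (i).

Next we deduce (iii) from (i) and (ii). Let $R$ be the minimum on the right of (iii). Choose $N_0$ so that $L\ge R$ for all schedules with more than $N_0$ observations. At the instance supplied by (ii), the total loss is at least $(1-\eta)R$ with probability at least $1-\eta$. Let $\eta\to0$.

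We prove (ii) in four steps, taking $\eta<1$. We construct a random instance whose observations are nearly linear and normal, with a variance that depends on the distance from the root.

*Step 1. The instance.* Choose $h\in(0,1)$ with $(1-h)^{3N_0+2}\ge1-\eta$. Let $B_*>0$ be the least value of $B(\mathbf n)$ over the permitted schedules with at most $N_0$ observations. Put $t_j=(1-h)^jV^2$ for $0\le j<J$ and $t_J=0$, where $J$ is so large that

$$t_{J-1}\le(1-h)^{3N_0+2}B_* .$$

The *level* of $x$ is the least $j$ with $t_j\le\|x-\theta\|^2$.

For each $j$, one point of $\Omega$ attains the minimum in $I_n(t_j)$ for all permitted $n$. This is trivial under (α), and under (β) the point is $(c,g(c))$. It is the only use of these hypotheses. The points with $\mu>c$ and $\gamma<g(\mu)$ are dense in $\Omega$. We may therefore choose such a point $(\mu_j,\gamma_j)$ so that, with $s_j^2=\gamma_j-\mu_j^2$ and $v_j=\sigma^2+\tau^2t_j$,

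$$\varphi_j(n):=\frac{\mu_j^2}{s_j^2t_j+v_j/n}\le(1+h)I_n(t_j)\tag{8}$$

for all permitted $n\le N_0$.

Let $j<J$, $\|y\|^2\ge t_j$ and $0<\zeta<1$, and suppose that

$$\|G\|^2\le1+\zeta,\qquad|(G,y)|\le\zeta\|y\|.\tag{9}$$

Consider $\mu_jy+s_j\sqrt{t_j}\,G$ as a value of $K$ at $x=\theta+y$. It has

$$|\mu(x)-\mu_j|\le s_j\zeta,\qquad\gamma(x)\le\gamma_j+(2\mu_js_j+s_j^2)\zeta .$$

Fix $\zeta$ so small that these bounds imply (3) for every $j<J$. Divide $H$ into countably many Borel *cells* of diameter at most $\zeta\sqrt{t_{J-1}}/8$.

Now take a subspace $H_d$ of dimension $d$. All the preceding choices are independent of $d$. Call a random vector *standard* if it is normal on $H_d$ with mean zero and covariance $I/d$. Let $\theta$ be $\sqrt{1-h}\,V$ times a standard vector. Attach an independent standard vector to each pair consisting of a cell and a level. If $x$ has level $j$ and its pair carries the vector $G$, put

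$$K_0(x)=\mu_j(x-\theta)+s_j\sqrt{t_j}\,G .$$

Let $K(x)=K_0(x)$ if this value satisfies (3) at $x$, and let $K(x)=c(x-\theta)$ otherwise. The error at a point of level $j$ is $\sqrt{v_j}$ times a fresh standard vector. Every realization satisfies (3) and (4), and $P(\|\theta\|\le V)\to1$ as $d\to\infty$.

*Step 2. Replacing $K$ by $K_0$.* Run the procedure on $K_0$. For $0\le i\le N_0$, let $Z_i$ be the point it selects after $i$ observations. If it stops, let $Z_i$ be its estimate from then on, and continue to observe there.

The vector of a pair may be drawn when that pair is first visited. So we may suppose that the $i$th observation, if it opens a new pair, receives the vector $G_i$. Here $G_1,G_2,\dots$ are standard, and independent of each other, of $\theta$, of the vectors generating the errors, and of the procedure's randomization.

In particular $G_i$ is independent of $Z_{i-1}-\theta$. By Chebyshev's inequality, with probability tending to one,

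$$\|G_i\|^2\le1+\zeta,\qquad|(G_i,Z_{i-1}-\theta)|\le\tfrac12\zeta\|Z_{i-1}-\theta\|\qquad(1\le i\le N_0).$$

For two points of one cell and one level $j<J$, the unit vectors pointing from $\theta$ differ by at most $\zeta/4$. Hence (9) holds at later visits to a pair as well as at the first. At level $J$ we have $K=K_0$ in any case. Thus, with probability tending to one, the runs on $K$ and on $K_0$ agree through $N_0$ observations. From now on we consider the run on $K_0$.

*Step 3. A normal comparison.* The *record* of the run consists of the levels of the $N_0$ observations, together with their partition into classes belonging to the same pair. The number $W$ of possible records is finite and does not depend on $d$.

For a fixed record $\omega$, define an auxiliary run on the same probability space. In it, the $i$th response at the selected point $x$ is

$$\mu_j(x-\theta)+s_j\sqrt{t_j}\,G_{i'}+\sqrt{v_j}\,G_i'.$$

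Here $G_i'$ is the standard vector generating the $i$th error. The level $j$, and the first member $i'$ of the class of $i$, are read from $\omega$ regardless of where $x$ lies. By induction on $i$, the actual run coincides with this auxiliary run on the event that its record is $\omega$.

In the auxiliary run, subtracting the known vector $\mu_jx$ leaves a linear normal observation of $\theta$ that does not depend on the procedure. Given the randomization and the first $i$ responses, $\theta$ is therefore normal on $H_d$ with covariance $b(i)I/d$, where

$$\frac1{b(i)}=\frac1{(1-h)V^2}+\sum\varphi_j(\nu).\tag{10}$$

The sum is over the classes of $\omega$. In each term $j$ is the level of the class and $\nu$ is the number of its members among the first $i$ observations, with $\varphi_j(0)=0$.

A normal law gives a ball of fixed radius the greatest probability when the ball is centered at the mean [2]. So in the auxiliary run

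$$P\big(\|Z_i-\theta\|^2<(1-h)b(i)\big)\le P\big(\chi_d^2<(1-h)d\big)\le\frac2{h^2d}.$$

Sum over $i$ and $\omega$. Except with probability $2W(N_0+1)/(h^2d)$, the actual run satisfies

$$\|Z_i-\theta\|^2\ge(1-h)b(i)\qquad(0\le i\le N_0),\tag{11}$$

where $b(i)$ is now computed from its own record.

*Step 4. The recursion.* Suppose that (11) holds and that the procedure stops within $N_0$ observations, with schedule $(n_1,\dots,n_p)$. Put $b_k=b(n_1+\dots+n_{k-1})$ and $\lambda_k=(1-h)^{3k-2}$. We claim that $b_k\ge\lambda_kB_k$ for $k\le p+1$. This is true for $k=1$.

Suppose that it is true for some $k\le p$. By (11), the point of the $k$th batch has squared distance at least $(1-h)\lambda_kB_k\ge t_{J-1}$ from $\theta$. Its level $j$ therefore satisfies

$$t_j\ge(1-h)^2\lambda_kB_k .$$

The function $\varphi_j$ is concave and vanishes at $0$. So the batch increases (10) by at most $\varphi_j(n_k)$, whether or not its pair was visited before. Also, (5) shows that $I_n(t)\le I_n(B)/\lambda$ whenever $t\ge\lambda B$ and $0<\lambda\le1$. Using (8), we obtain

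$$\frac1{b_{k+1}}\le\frac1{\lambda_kB_k}+\frac{1+h}{(1-h)^2\lambda_k}I_{n_k}(B_k)\le\frac1{\lambda_{k+1}B_{k+1}},$$

which proves the claim. One more application of (11) gives

$$\|\hat\theta-\theta\|^2\ge(1-h)^{3p+2}B(\mathbf n)\ge(1-\eta)B(\mathbf n).$$

For large $d$, the event that $\|\theta\|\le V$ and the alternative in (ii) holds has probability at least $1-\eta$. Some realization of the instance with $\|\theta\|\le V$ then gives it conditional probability at least $1-\eta$. This proves (ii).

REMARK 3. The theorem remains true if $K$ is required to be continuous. The set $S(x)$ of values allowed by (3) at $x$ is closed and convex, and it varies continuously with $x$ in the Hausdorff metric. By Lusin's theorem, the function found in (ii) is continuous on a compact set that contains the first $N_0$ points visited with probability at least $1-\eta$. Extend this restriction continuously to $H$, and project its value at each $x$ onto $S(x)$. The result is continuous, satisfies (3), and gives the same run with probability at least $1-\eta$.

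**3. The process in finite dimension.** The dimension used in the preceding proof grows with the number of observations. When the growth condition is placed on the observation itself, a different argument removes this dependence.

Let $H=\mathbb R^d$, let $C\ge c^2>0$, and put $s^2=C-c^2$. Let $D_N(u,W)$ be the result of $N$ iterations of

$$\frac1{B_{k+1}}=\frac1{B_k}+\frac{u^2}{s^2B_k+\sigma^2},\qquad B_1=W^2 .$$

THEOREM 2. *Let $d\ge3$, and consider the instances for which*

(a) $(K(x),x-\theta)\ge c\|x-\theta\|^2$ *and* $E\|Y\|^2\le\sigma^2+C\|x-\theta\|^2$ *at every* $x$.

*Put*

$$c_d^2=\Big(\frac d{d-2}\Big)^2\Big(c^2+\frac{2s^2}d\Big),\qquad V_d=\frac{d-2}{d+2\sqrt d}\,V .$$

*Then the minimax mean square error $R_N$ over all procedures with $N$ observations satisfies*

(b) $D_N(c_d,V_d)\le R_N\le D_N(c,V)$.

*The upper bound is achieved by* (1) *with single observations. The lower bound holds already for the functions $K(x)=c(x-\theta)$ with normal errors.*

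REMARK 4. The theorem therefore applies to every intermediate class, in particular to gradients of $c$-strongly convex functions observed subject to (a). The constants $c_d$ and $V_d$ do not involve $N$, and $c_d/c\to1$, $V_d/V\to1$ as $dc^2/C\to\infty$. The proof follows that of the van Trees inequality [9], with Hardy's inequality in place of Schwarz's. It bounds the mean of the *reciprocal* squared distance, which is the quantity that governs the information in the next observation.

PROOF. By (a),

$$E\|X_{k+1}-\theta\|^2\le(1-2a_kc+a_k^2C)E\|X_k-\theta\|^2+a_k^2\sigma^2 .$$

Take $a_k=cB_k/(CB_k+\sigma^2)$, with $B_k=D_{k-1}(c,V)$. This gives the upper bound.

For the lower bound, let the observation at $x$ be normal with mean $c(x-\theta)$ and covariance $vI/d$, where $v=\sigma^2+s^2\|x-\theta\|^2$. Then (a) holds. The trace of the Fisher information for $\theta$ in this observation is

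$$\frac{d^2c^2}v+\frac{2ds^4\|x-\theta\|^2}{v^2}\le\frac{d^2c^2+2ds^2}{v}.\tag{12}$$

Give $\theta$ the density $\pi$ proportional to $(1-\|\theta\|^2/V^2)_+^\beta$, with $\beta=1+\sqrt d$. Then $\|\theta\|^2/V^2$ has the beta distribution with parameters $d/2$ and $\beta+1$. Hence

$$E\|\nabla\log\pi\|^2=\frac{\beta d(d+2\beta)}{(\beta-1)V^2}\le\frac{(d+2\sqrt d)^2}{V^2}.\tag{13}$$

It suffices to bound the Bayes risk of a nonrandomized procedure. Let $f_k$ be the joint density of $\theta$ and the first $k$ observations, and put

$$j_k=(d-2)^{-2}E\|\nabla_\theta\log f_k\|^2 .$$

Hardy's inequality states that, for $d\ge3$, $z\in\mathbb R^d$ and any compactly supported $C^1$ function $u$,

$$\int\frac{u(\theta)^2}{\|\theta-z\|^2}\,d\theta\le\frac4{(d-2)^2}\int\|\nabla u\|^2\,d\theta .$$

Apply it to $u=\sqrt{f_k}$ with the observations held fixed, and then integrate over the observations. For every function $Z$ of the first $k$ observations we get

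$$E\|Z-\theta\|^{-2}\le j_k .\tag{14}$$

The score of the next observation has mean zero given $\theta$ and the past, so it is orthogonal to $\nabla_\theta\log f_k$. Let $Z$ be the point at which that observation is taken. By (12),

$$j_{k+1}\le j_k+c_d^2\,E\frac1{\sigma^2+s^2\|Z-\theta\|^2}\le j_k+\frac{c_d^2}{\sigma^2+s^2/j_k}.$$

The last step uses (14) and Jensen's inequality, since $t\mapsto1/(\sigma^2+s^2/t)$ is concave and nondecreasing.

By (13), $j_0\le V_d^{-2}$. The right side of the recursion increases with $j_k$, so $j_N\le1/D_N(c_d,V_d)$. Finally, Jensen's inequality and (14) give $E\|\hat\theta-\theta\|^2\ge1/j_N$.

**4. Contractions and the number of set-ups.** We return to infinite dimension and impose the sector condition between every two points:

$$\big(K(x)-K(y)-m(x-y),\ K(x)-K(y)-M(x-y)\big)\le0,\qquad0<m<M.\tag{15}$$

Equivalently, $T(x)=x-2K(x)/(M+m)$ is a contraction with constant $\rho=(M-m)/(M+m)$, and $\theta$ is its fixed point.

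We also give the competing procedures more freedom. A *round* is any nonempty finite list of points, chosen from the results of earlier rounds, with one observation at each entry. A batch of preassigned size is a round whose entries coincide.

THEOREM 3. *Assume* (15) *and $E\|\xi\|^2\le\sigma^2$. For positive integers $p$ and $N$ put*

$$r=\max\Big\{\rho^p,\ \frac{\sigma^2}{\sigma^2+m^2V^2N}\Big\},\qquad R(p,N)=r^2V^2+(1-r)^2\frac{\sigma^2}{m^2N}.$$

(a) *Suppose that at every instance a procedure uses, in expectation, at most $p$ rounds and at most $N$ observations. Then the supremum of its mean square error is at least $R(p,N)$.*

(b) *The process* (1) *with*

$$a_k=\frac{1-r^{1/p}}m,\qquad n_k=\Big\lceil N\,r^{(p-k)/p}\,\frac{1-r^{1/p}}{1-r}\Big\rceil$$

*has mean square error at most $R(p,N)$. It uses $p$ set-ups and fewer than $N+p$ observations. If no rounding occurs, it uses exactly $N$ observations and is minimax.*

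REMARK 5. The process in (b) and its error formula are Block's [6, Theorem 3]. The new assertion is (a). As a function of $r$, the expression for $R(p,N)$ has its unique minimum at $\sigma^2/(\sigma^2+m^2V^2N)$. It follows that no procedure attains the error $\sigma^2V^2/(\sigma^2+m^2V^2N)$ unless

$$p\ge\frac{\log(1+m^2V^2N/\sigma^2)}{\log\big((M+m)/(M-m)\big)} .$$

This is the inequality that Block found sufficient, subject to his batch sizes being integers.

The proof of (a) divides $V^2$ between a normal mean and a shift operator on hidden coordinates. Shift operators are used for error-free fixed point problems in [15], and hidden coordinates for parallel procedures in [12] and [20]. The point here is that the right division loses nothing.

PROOF. For $0\le a\le2/(M+m)$, the map $x-aK(x)$ is a convex combination of the identity and $T$, and has Lipschitz constant at most $1-am$. The step in (b) lies in this range because $r\ge\rho^p$. With $q=r^{1/p}$ we get

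$$E\|X_{p+1}-\theta\|^2\le r^2V^2+\frac{(1-q)^2\sigma^2}{m^2}\sum_{k=1}^p\frac{q^{2(p-k)}}{n_k}\le R(p,N).$$

The unrounded batch sizes sum to $N$. This proves (b), given (a).

For (a), put

$$V_1^2=\frac{\sigma^2}{m^2N}\,\frac{1-r}r,\qquad V_2^2=V^2-V_1^2,$$

$$F(p',N')=\frac{\sigma^2V_1^2}{\sigma^2+m^2V_1^2N'}+\rho^{2p'}V_2^2 .$$

By the definition of $r$ we have $V_2^2\ge0$, and either $r=\rho^p$ or $V_2=0$. In both cases substitution gives $F(p,N)=R(p,N)$. For nonnegative arguments, $F$ is convex, nonincreasing in each variable, and at most $V^2$.

Fix $N_0$ and $\eta\in(0,1)$. Write $H=H'\oplus H''$ with $\dim H'=d$, and use primes for the components of a vector. Let $\theta'$ be normal on $H'$ with mean zero and covariance $(1-h)V_1^2I/d$. Let the errors be normal on $H'$ with covariance $\sigma^2I/d$.

In $H''$ take $\ell>N_0$ disjoint blocks of an orthonormal basis, each of $D$ vectors. Choose $w_j$ uniformly from the $j$th block, independently for $j=1,\dots,\ell$. Let $\Pi$ be the projection of $H''$ onto its ball of radius $V$, and put

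$$\psi(t)=\operatorname{sgn}(t)(|t|-\zeta)_+,\qquad\beta=\sqrt{1-\rho^2}\,V_2 .$$

Define

$$T(x)=\Big(\theta'+\rho(x'-\theta'),\ \ \beta w_1+\rho\sum_{j<\ell}\psi\big((\Pi x'',w_j)\big)\,w_{j+1}\Big).\tag{16}$$

This is a contraction with constant $\rho$, and the corresponding $K$ has first component $m(x'-\theta')$.

The fixed point is $(\theta',\theta'')$, where $\theta''=\sum\theta_jw_j$ with $\theta_1=\beta$ and $\theta_{j+1}=\rho\psi(\theta_j)$. Since $0\le\theta_j\le\beta\rho^{j-1}$, we have $\|\theta''\|\le V_2$. So we have an instance of the class on the event $A=\{\|\theta'\|\le V_1\}$, whose probability tends to one with $d$.

Let $p'$ and $N'$ be the numbers of rounds and observations actually used. Cut the run off if it is about to exceed $N_0$ observations.

*The first component.* Condition on the $w_j$ and the randomization. Then $i$ observations amount to $i$ independent normal observations of $m\theta'$. The posterior covariance of $\theta'$ is $b(i)I/d$, where

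$$\frac1{b(i)}=\frac1{(1-h)V_1^2}+\frac{m^2i}{\sigma^2}.$$

As in Step 3 above, except with probability $2(N_0+1)/(h^2d)$, a run with $N'\le N_0$ satisfies

$$\|\hat\theta'-\theta'\|^2\ge(1-h)b(N')\ge(1-h)^2\frac{\sigma^2V_1^2}{\sigma^2+m^2V_1^2N'} .\tag{17}$$

*The second component.* Consider the modified run in which, during round $k$, the sum in (16) is restricted to $j<k$. In this run the points of round $k$, and any estimate made after round $k-1$, are independent of $w_k,\dots,w_\ell$. If $z$ is independent of $w_j$, then

$$P\big(|(\Pi z'',w_j)|>\zeta\big)\le\frac{V^2}{\zeta^2D}.$$

The number of such pairs $(z,j)$ is bounded in terms of $N_0$ and $\ell$. So, with probability tending to one as $D\to\infty$, all these inner products are at most $\zeta$ in absolute value.

On that event the omitted terms vanish, and the modified run is the true run. Since $\Pi\theta''=\theta''$, we then have, if $N'\le N_0$,

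$$\|\hat\theta''-\theta''\|^2\ge\|\Pi\hat\theta''-\theta''\|^2\ge\sum_{j=p'+1}^\ell(\theta_j-\zeta)_+^2 .\tag{18}$$

As $\zeta\to0$ and then $\ell\to\infty$, the last sum tends to $\rho^{2p'}V_2^2$, uniformly for $p'\le N_0$.

Choose $h$, $\ell$ and $\zeta$ accordingly, and then take $d$ and $D$ large. By (17) and (18), conditionally on $A$ and with probability at least $1-\eta$, either $N'>N_0$ or

$$\|\hat\theta-\theta\|^2\ge F(p',N')-\eta .$$

By hypothesis $E(p'\mid A)\le p$ and $E(N'\mid A)\le N$. Markov's and Jensen's inequalities now give

$$E\big(\|\hat\theta-\theta\|^2\mid A\big)\ge F(p,N)-\eta-V^2(\eta+N/N_0).$$

Let $\eta\to0$ and $N_0\to\infty$. This proves (a).

**5. Stopping at a given regression function.** A minimax theorem leaves open the possibility that a stopping rule does much better at favorable instances, for example when $K$ is much steeper than $c$. We return to the class (3), (4), with $\tau=0$.

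Since $I_1(B)\to c^2/\sigma^2$ as $B\to0$, the fixed sample needed for mean square error $\varepsilon^2$ is asymptotic to $\sigma^2/(c^2\varepsilon^2)$. Call a procedure *$\varepsilon$-accurate* if its mean square error is at most $\varepsilon^2$ at every instance. Let $N$ be the number of observations it takes.

THEOREM 4. *Assume* (3) *and* (4) *with $\tau=0$.*

(i) *Take any instance with $\|\theta\|^2+e\varepsilon^2<V^2$ whose errors satisfy $E\|\xi\|^2\le\sigma_0^2<\sigma^2$ at all points. At this instance, every $\varepsilon$-accurate procedure has*

$$EN\ge\frac{\sigma^2-\sigma_0^2}{e\,c^2\varepsilon^2}-1 .$$

(ii) *The constant $e$ is sharp. There are $\varepsilon$-accurate procedures which, at every error-free instance, take at most $(1+o(1))\,\sigma^2/(ec^2\varepsilon^2)$ observations as $\varepsilon\to0$.*

REMARK 6. The proof of (i) conceals a change of mean in a rare outlier, a device familiar from [5]. It depends on nothing beyond a variance bound being known. It therefore does not conflict with the rules in [3] and [4], which assume light tails or bounded observations.

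PROOF. (i) Put $\Delta^2=e\varepsilon^2$. We may suppose that $EN<\infty$ and $c^2\Delta^2<\sigma^2-\sigma_0^2$. Choose $c'>c$ so close to $c$ that $g(c')>c'^2$ and

$$\pi:=\frac{c'^2\Delta^2}{\sigma^2-\sigma_0^2}<1 .$$

Let $u_1,u_2,\dots$ be orthonormal, and put $\theta_i=\theta+\Delta u_i$. Since $u_i\to0$ weakly, $\|\theta_i\|\le V$ for large $i$.

Call $x$ *good for $i$* if the value $K(x)-c'\Delta u_i$ satisfies (3) at $x$ relative to the root $\theta_i$. Every fixed $x$ is good for all large $i$. Indeed, the pair $(\mu,\gamma)$ belonging to this value converges to

$$\frac{\|x-\theta\|^2\,(\mu(x),\gamma(x))+\Delta^2\,(c',c'^2)}{\|x-\theta\|^2+\Delta^2},$$

where the first term is absent if $x=\theta$. By concavity of $g$, this limit satisfies both inequalities in (3) strictly.

Define an instance with root $\theta_i$ as follows.

- At a good point, the response has the original law with probability $1-\pi$, and equals $K(x)-c'\Delta u_i/\pi$ with probability $\pi$. Its mean is $K(x)-c'\Delta u_i$. Its variance is at most $\sigma_0^2+c'^2\Delta^2/\pi=\sigma^2$.
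- At any other point, the response is $c(x-\theta_i)$, without error.

Couple the run at this instance with the original run. They agree if all the points visited are good and no outlier occurs. Let $A_i$ be the event that all points of the original run are good for $i$. Taking expectations at the original instance, we have

$$\varepsilon^2\ge E\big[1_{A_i}(1-\pi)^N\|\hat\theta-\theta_i\|^2\big].$$

Almost surely, $1_{A_i}\to1$ and $\|\hat\theta-\theta_i\|^2\to\|\hat\theta-\theta\|^2+\Delta^2$. Fatou's lemma and Jensen's inequality give

$$\varepsilon^2\ge e\varepsilon^2(1-\pi)^{EN}.$$

Hence $EN\ge-1/\log(1-\pi)\ge1/\pi-1$. Let $c'\to c$.

(ii) Fix $\eta\in(0,\frac12)$, and a step $a>0$ with $\max_\Omega(1-2a\mu+a^2\gamma)<1$. Run (1) with this step and single observations. After a predetermined number $O(\log(1/(\eta\varepsilon)))$ of steps we reach a point $z$ which, at any error-free instance, satisfies $\|K(z)\|\le\eta c\varepsilon$. Take

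$$n=1+\Big\lceil\frac{\sigma^2}{(1-2\eta)^2ec^2\varepsilon^2}\Big\rceil$$

observations at $z$. If all of them have norm at most $\eta c\varepsilon$, report $z$. Otherwise start afresh, and run (1), (7) long enough to make the mean square error at most $\eta\varepsilon^2$. At an error-free instance the procedure always reports $z$.

At a general instance, put $t=(\|z-\theta\|-\eta\varepsilon)_+$. We have $\|K(z)\|\ge c\|z-\theta\|$. Apply Cantelli's inequality to the component of the error along $K(z)$. Given $z$, the probability of reporting $z$ is at most $(1+c^2t^2/\sigma^2)^{-n}$. Maximizing over $t$ gives

$$t^2\Big(1+\frac{c^2t^2}{\sigma^2}\Big)^{-n}\le\frac{\sigma^2}{ec^2(n-1)}\le(1-2\eta)^2\varepsilon^2 .$$

Since $\|z-\theta\|\le t+\eta\varepsilon$, the mean square error is at most $(1-\eta)^2\varepsilon^2+\eta\varepsilon^2\le\varepsilon^2$. Letting $\eta\to0$ slowly with $\varepsilon$ completes the proof.

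REMARK 7. Three cases are not settled here.

- We have not found the exact risk for a prescribed schedule of unequal batches when (β) fails.
- For contractions, Theorem 3 leaves the allocation of the observations free. For a prescribed schedule, its lower bound need not meet the upper bound of Theorem 1(i).
- Gradients of smooth strongly convex functions form a subclass of (15) on which (1) is not optimal even without noise [7]. Theorem 3 does not give their minimax risk.
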